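\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{Wasserstein Robust Learning below the Concavity Threshold: Near-Optimal Numbers of Attacks and Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sadeghi, Wang, Ma, and Giannakis analyzed a stochastic proximal method for Wasserstein distributionally robust learning. Their guarantee requires the dual variable to stay above a threshold that makes every adversarial subproblem strongly concave. We remove this restriction and determine what its removal costs. Let the loss be $L$-smooth, let the $N$ data lie in a $d$-dimensional set of diameter $D$, let $R$ be the displacement that the transport budget allows, and let $\Delta$ be the initial gap. When the Lipschitz constant of the transport cost is at most $L$, our method reaches a nearly $\delta$-stationary point with $O(L^3R^2\Delta/\delta^4)$ calls to an approximate attack oracle. This count does not involve the variance of the data, the size of the gradients, or the diameter. Without an oracle, the number of gradient queries that is necessary and sufficient is
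\[
\frac{L\Delta}{\delta^2}\Big(\frac{LR}{\delta}\Big)^{d}\min\Big\{N,\Big(\frac{LR}{\delta}\Big)^2,\Big(\frac DR\Big)^d\Big\},
\]
up to logarithms, for each fixed $d\ge2$. The lower bound applies to all randomized algorithms. It also shows that the number of attacks is optimal up to a logarithm, that the accuracy demanded of the oracle has the optimal order, and that exponential dependence on $d$ begins immediately below the threshold.
\end{abstract}

\section{Introduction}

A model can be protected against perturbed inputs by minimizing its worst expected loss over a Wasserstein ball around the training data. Duality turns this task into a minimization over the model $\theta$ and one multiplier $\gamma\ge0$, with a separate maximization, or \emph{attack}, for each datum \cite{BM}. Sinha, Namkoong, and Duchi \cite{SND} observed that the attacks are strongly concave problems when $\gamma$ is fixed and large. Sadeghi, Wang, Ma, and Giannakis \cite{SWMG} optimize $\gamma$ together with $\theta$, subject to $\gamma\ge\gamma_0$. Their main result, \cite[Thm.~1]{SWMG}, bounds the expected squared stationarity error after $T$ steps by three terms, proportional to $1/T$, to the gradient variance $\sigma^2$, and to $\epsilon/\lambda_0$. Here $\epsilon$ is the accuracy of an attack oracle, and $\lambda_0=\mu\gamma_0-L_{zz}$ is the margin by which the curvature of the transport penalty exceeds that of the loss. The margin must be positive. The theorem therefore concerns a surrogate, and does not cover the Wasserstein problem itself, which has $\gamma_0=0$.

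Several tools are available when the attacks are not concave. The objective is then nonsmooth but weakly convex. Stochastic subgradient methods \cite{DD,DG} need $O(LG^2\Delta/\delta^4)$ steps, where $G$ bounds the subgradients, and an inexact maximization oracle can be used in such methods \cite{JNJ}. See \cite{SSPK} for a recent application to transport-based robustness. Implementing each attack by a grid search multiplies this count by about $(LD/\delta)^d$. Entropic smoothing is an alternative \cite{Le,LKMX}, and Liu et al. \cite{LKMX} obtain Goldstein stationarity from $\widetilde O(\delta^{-6})$ samples in this way. Taylor approximation of the inner problem works when the maximization domain is very small \cite{OBR}.

On the side of lower bounds, the rate $LG^2\Delta/\delta^4$ is optimal for black-box weakly convex functions \cite{LP}, and sharp bounds are known for minimax problems with a concave inner player \cite{WGY,ZWY}. Exponentially many queries are needed for game stationarity without concavity \cite{BCCH}. These results do not determine the complexity of the present problem, in which one smooth loss is shared by many adversaries with a common budget. In particular, they leave open whether the costs of descent, of sampling, and of global search must be multiplied.

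We show that they must. Our contributions are the following.
\begin{itemize}
\item A convergence theorem for every $\gamma_0\ge0$, with no dependence on $\lambda_0$ (Theorem~\ref{thm:main}). In the number of attacks, the subgradient bound $G$ is replaced by a quantity proportional to the displacement $R$.
\item An oracle-free version whose search cost is governed by $R$ in place of $D$, and which shares gradient queries among attacks (Theorem~\ref{thm:net}).
\item A lower bound that matches both results, up to logarithms and, for gradient queries, a factor $C^d$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). To our knowledge, this is the first such characterization for Wasserstein robust learning with nonconcave attacks.
\end{itemize}

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:oracle} and~\ref{sec:net} give the two algorithms and their guarantees. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

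\emph{Notation.} Norms are Euclidean. The symbol $\E_z$ denotes the average over the $N$ data, which may contain repetitions. Universal constants do not depend on any dimension.

\section{Problem Statement}\label{sec:problem}

The data lie in a compact convex set $\cZ\subset\mathbb R^d$ of diameter $D$. The parameter set $\Theta$ is closed and convex, and $r$ is a finite convex regularizer. Fix a budget $\rho>0$ and any $\gamma_0\ge0$. For $x=(\theta,\gamma)$, put
\[
\psi(x,\zeta;z)=\ell(\theta;\zeta)+\gamma\big(\rho-c(z,\zeta)\big),\qquad f(x)=\E_z\max_{\zeta\in\cZ}\psi(x,\zeta;z).
\]
Let $\bar r(x)=r(\theta)$ on $\Theta\times[\gamma_0,\infty)$, and $\bar r=+\infty$ elsewhere. The problem is
\begin{equation}\label{eq:problem}
\min_x\;F(x):=f(x)+\bar r(x).
\end{equation}
We keep the assumptions of \cite{SWMG} on the cost and the loss, and drop the condition on $\gamma_0$.

\begin{assumption}\label{as:c}
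The cost $c\ge0$ is continuous and $c(z,z)=0$. For every $z$, the function $c(z,\cdot)$ is $L_c$-Lipschitz and $\mu$-strongly convex on $\cZ$.
\end{assumption}

\begin{assumption}\label{as:l}
The loss $\ell$ is continuously differentiable. On $\Theta\times\cZ$ it is nonnegative, and each of $\nabla_\theta\ell$ and $\nabla_\zeta\ell$ is $L$-Lipschitz in $\theta$ and $L$-Lipschitz in $\zeta$.
\end{assumption}

By strong duality \cite[Thm.~1]{BM}, $\inf_{\gamma\ge0}f(\theta,\gamma)$ is the supremum of $\E_P\,\ell(\theta;\cdot)$ over all distributions $P$ whose optimal transport cost from the empirical distribution is at most $\rho$. Thus $\gamma_0=0$ gives the exact robust problem.

Since $z$ minimizes $c(z,\cdot)$ on $\cZ$, Assumption~\ref{as:c} gives
\begin{equation}\label{eq:c}
\tfrac\mu2\|\zeta-z\|^2\le c(z,\zeta)\le L_c\|\zeta-z\|.
\end{equation}
Let $f_0(\theta)=\E_z\ell(\theta;z)$ be the clean risk. Let $\sigma^2$ bound $\E_z\|\nabla_\theta\ell(\theta;z)-\nabla f_0(\theta)\|^2$ on $\Theta$. One can always take $\sigma=LD$. We are given $x^0$ and $\Delta>0$ with $F(x^0)-\inf F\le\Delta$.

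Below the threshold $f$ has kinks. As is usual for weakly convex functions \cite{DD}, we ask for a point close to one with a small Fr\'echet subgradient.

\begin{definition}
The stationarity error of $x$ is
\[
\cS(x)=\inf_y\big\{L^2\|x-y\|^2+\dist(0,\partial F(y))^2\big\}^{1/2}.
\]
\end{definition}

For a target accuracy $\delta>0$, we write
\begin{equation}\label{eq:scales}
\bar\rho=\max\{\rho,\delta\},\qquad R=\sqrt{2\bar\rho/\mu},\qquad H^2=L^2+L_c^2,\qquad m=LR/\delta.
\end{equation}
By \eqref{eq:c}, an adversary who respects the budget moves the data by at most $R$ in root mean square.

We count two resources. A \emph{query} at $(\theta,\zeta)\in\Theta\times\cZ$ returns $\ell$ and its full gradient. A \emph{call} to an $\epsilon$-accurate oracle, at a feasible $x$ and a datum $z$, returns $\zeta\in\cZ$ with $\psi(x,\zeta;z)\ge\max\psi(x,\cdot\,;z)-\epsilon$. Everything except $\ell$ is known to the algorithm.

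\begin{remark}
For $\gamma_0=0$, stationarity of $F$ has a direct meaning for the robust risk. Let $v=(v_\theta,v_\gamma)\in\partial F(x)$ with $v_\gamma<\rho$. Since $F+\frac L2\|\theta\|^2$ is convex, $F(x')\ge F(x)+\langle v,x'-x\rangle-\frac L2\|\theta'-\theta\|^2$ for all $x'$. Subtract $v_\gamma\gamma'$ and minimize over $\gamma'$. This shows that $v_\theta$ is a subgradient at $\theta$ of the exact regularized robust risk with budget $\rho-v_\gamma$.
\end{remark}

\section{Proximal Descent with an $\epsilon$-accurate Oracle}\label{sec:oracle}

Attacks are needed only to learn the \emph{excess} of the robust risk over the clean risk. Define
\[
\chi(x,\zeta;z)=\ell(\theta;\zeta)-\ell(\theta;z)-\gamma c(z,\zeta),\qquad h(x)=\E_z\max_{\zeta\in\cZ}\chi(x,\zeta;z),
\]
so that $F=f_0+\gamma\rho+h+\bar r$. At stage $t$ we hold an estimate $g_t$ of $\nabla f_0(\theta^t)$, and approximately minimize $\varphi_t+h$, where
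\begin{equation}\label{eq:phi}
\varphi_t(x)=\langle g_t,\theta\rangle+\gamma\rho+\bar r(x)+16L\|x-x^t\|^2.
\end{equation}
Algorithm~\ref{alg} lists the steps. Its two-loop form follows \cite{DG}, and $g_t$ is the PAGE estimator \cite{PAGE}. A \emph{fresh estimate} of $\nabla f_0$ is an average over $b^2$ independent uniform data, or the exact gradient if $b^2\ge N$.

\begin{algorithm}[t]
\caption{Proximal descent with centered attacks}\label{alg}
\KwIn{$x^0$ and positive integers $T,K,b$}
Let $g_0$ be a fresh estimate of $\nabla f_0(\theta^0)$\;
\For{$t=0,\dots,T-1$}{
Set $u_0=x^t$ and $\xi_0=0$\;
\For{$k=1,\dots,K$}{
$u_k=\arg\min_u\{\varphi_t(u)+\langle\xi_{k-1},u\rangle+\frac{LK}2\|u-u_{k-1}\|^2\}$\;
Draw a uniform datum $z_k$, and call the oracle at $(u_k,z_k)$ to get $\zeta_k$\;
$\xi_k=\nabla_x\chi(u_k,\zeta_k;z_k)$\;
}
$x^{t+1}=K^{-1}\sum_{k=1}^Ku_k$\;
With probability $1/b$, let $g_{t+1}$ be a fresh estimate of $\nabla f_0(\theta^{t+1})$. Otherwise, let it be $g_t$ plus the average of $\nabla_\theta\ell(\theta^{t+1};z)-\nabla_\theta\ell(\theta^t;z)$ over $b$ independent uniform data\;
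}
\KwOut{$x^{\rm out}$, drawn uniformly from $x^0,\dots,x^{T-1}$}
\end{algorithm}

\subsection{Convergence with an $\epsilon$-accurate oracle}

Assumption~\ref{as:l} and \eqref{eq:c} give
\begin{equation}\label{eq:self}
\|\xi_k\|^2\le H^2\|\zeta_k-z_k\|^2\le\frac{2H^2}{\mu}\,c(z_k,\zeta_k).
\end{equation}
For small $\gamma$ an attack can cross the whole domain, so the right side need not be of order $H^2R^2$. However, $-c(z_k,\zeta_k)$ is also the $\gamma$-coordinate of $\xi_k$. An attack that produces a large gradient therefore pushes $\gamma$ upward by a corresponding amount, and the proof cancels these two effects.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:c} and~\ref{as:l} hold, and let $\gamma_0\ge0$ and $\delta>0$ be arbitrary. With $C_0=3000$, set
\[
\epsilon=\frac{\delta^2}{C_0L},\quad T=\Big\lceil\frac{C_0L\Delta}{\delta^2}\Big\rceil,\quad K=\Big\lceil\frac{C_0H^2R^2}{\delta^2}\Big\rceil,\quad b=\max\Big\{1,\Big\lceil\min\Big\{\frac{\sqrt{C_0}\,\sigma}{\delta},\sqrt N\Big\}\Big\rceil\Big\}.
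\]
Then Algorithm~\ref{alg} satisfies $\E\,\cS(x^{\rm out})^2\le\delta^2$. It makes $TK$ oracle calls and, in expectation, at most $2TK+3Tb+b^2$ queries. The guarantee remains valid if the answers in stage $t$ satisfy only
\begin{equation}\label{eq:weak}
\psi(x,\zeta;z)\ge\max\psi(x,\cdot\,;z)-\epsilon\Big(1+\frac{\|\zeta-z\|^2}{R^2}\Big)-2L\|\theta-\theta^t\|^2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\delta\le\min\{\rho,HR,\sqrt{L\Delta}\}$, the number of attacks is $O(LH^2\rho\Delta/(\mu\delta^4))$. It is linear in the budget and independent of $\sigma$, $N$, $d$, and $\gamma_0$.

\begin{remark}
Suppose that $f$ is $L_f$-smooth, as in \cite{SWMG}. One more step then recovers the criterion used there. Let $x^+=\operatorname{prox}_{\bar r/L_f}(x-\nabla f(x)/L_f)$. For $v\in\partial F(y)$, nonexpansiveness of the proximal map gives $\|x^+-y\|\le2\|x-y\|+\|v\|/L_f$. Hence
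\[
\dist(0,\partial F(x^+))\le2L_f\|x^+-x\|\le(6L_f/L+2)\,\cS(x).
\]
We do not claim optimality above the threshold. There, variance reduction can be applied to $f$ itself and gives order $\delta^{-3}$, with constants that diverge as $\lambda_0\downarrow0$.
\end{remark}

\section{Proximal Descent without an Oracle}\label{sec:net}

Condition \eqref{eq:weak} allows two savings. The search may be coarse far from the datum, and all attacks in one stage may use queries made at $\theta^t$. Given a finite set $\mathcal N\subset\cZ$, query $\ell$ at $(\theta^t,\zeta')$ for each $\zeta'\in\mathcal N$, and form
\begin{equation}\label{eq:model}
\widehat\ell(\theta;\zeta)=\min_{\zeta'\in\mathcal N}\Big\{\ell(\theta^t;\zeta')+\big\langle\nabla\ell(\theta^t;\zeta'),(\theta-\theta^t,\zeta-\zeta')\big\rangle+L\|\zeta-\zeta'\|^2\Big\}+L\|\theta-\theta^t\|^2.
\end{equation}
A call at $(x,z)$ is answered by a maximizer of $\widehat\ell(\theta;\cdot)-\gamma c(z,\cdot)$ on $\cZ$. This requires computation but no further queries. Quadratic envelopes of this kind are classical in global optimization \cite{BC}, and freezing the linearization is the prox-linear idea \cite{DP}.

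\subsection{Convergence without an oracle}

\begin{theorem}\label{thm:net}
In the setting of Theorem~\ref{thm:main}, let $J=1+\lceil\log_2\max\{1,D/R\}\rceil$. The sets $\mathcal N$ can be chosen so that Algorithm~\ref{alg} attains $\E\,\cS(x^{\rm out})^2\le\delta^2$ with no oracle calls, and with an expected number of queries at most
\begin{equation}\label{eq:queries}
T\min\Big\{\min\{N,K\}\,J\,(1+310m)^d,\;\Big(1+\frac{155mD}{R}\Big)^d\Big\}+2TK+3Tb+b^2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:net}.

\section{Optimality}\label{sec:lower}

One might hope to improve \eqref{eq:queries} by reusing attacks across stages, or by making most attacks coarse and correcting them with a few accurate ones. The next theorem excludes all such schemes in the worst case. The algorithm may choose its queries, calls, and output in any randomized adaptive way. As usual in dimension-free lower bounds, the dimension of $\theta$ may be large. The data dimension $d\ge1$ is prescribed.

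\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $\cZ$ be a ball of diameter $D$, and let $c(z,\zeta)=\frac\mu2\|z-\zeta\|^2$. Suppose $0\le\mu\gamma_0<L$, and put $\nu=\min\{L-\mu\gamma_0,L/2\}$. Let $\delta\le\rho/4$ and $\delta^2\le c_0\nu\Delta$. Take any positive integers
\[
n\le\min\Big\{\frac N2,\Big(\frac{c_0\nu R}{\delta}\Big)^2,\Big(\frac{c_0D}{R}\Big)^d\Big\},\qquad M\le\Big(\frac{c_0\nu R}{\delta}\Big)^d,
\]
and set
\[
\Upsilon=\frac{c_0\nu\Delta}{\delta^2}\cdot\frac{n}{\ln(2nM)}.
\]
For every algorithm that makes at most $\Upsilon$ calls to an exact oracle and at most $M\Upsilon$ queries, there is an instance on which $\cS(x^{\rm out})>2\delta$ with probability at least $1/2$. The instance satisfies Assumptions~\ref{as:c} and~\ref{as:l} with $L_c=\mu D$. It has $N$ data, $r=0$, $\sigma=0$, and initial gap at most $\Delta$.

The same conclusion holds with $M\Upsilon$ queries and unlimited calls to a suitable $\delta^2/(c_0\nu)$-accurate oracle.
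\end{theorem}

The proof is in Appendices~\ref{app:instance} and~\ref{app:lower}. Its instance is a chain of about $\nu\Delta/\delta^2$ stages. At each stage, a small bump is hidden near each of $n$ data points, and its position encodes one sign. The next stage becomes visible only after a constant fraction of these signs has been found. Hidden bumps \cite{NY} and chains of hidden directions \cite{CDHS} are classical. Spreading a hidden direction over the terms of a finite sum, and adding the stage costs by Markov's inequality, appear in \cite{PTJ}. The new element is a coupling in which the maximization turns bumps of height $O(\delta^2/\nu)$ into a gradient of size $\delta$ along the hidden sign vector, while the loss stays $L$-smooth.

\begin{corollary}\label{cor}
Take $\cZ$ and $c$ as in Theorem~\ref{thm:lower}. Let $d\ge2$, $N\ge2$, $\mu D\le L$, $0\le\mu\gamma_0\le L/2$, and $\delta\le\rho/4$. Suppose that $m$, $D/R$, and $L\Delta/\delta^2$ exceed a universal constant. Consider methods that guarantee $\E\,\cS(x^{\rm out})^2\le\delta^2$ on all instances, and measure their worst-case expected costs.
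\begin{enumerate}
\item[(a)] Without an oracle, the optimal number of queries lies between $C^{-d}\mathcal Q/\ln m$ and $C^d\mathcal Q\ln(D/R)$, where $C$ is universal and
\[
\mathcal Q=\frac{L\Delta}{\delta^2}\,m^d\min\{N,\;m^2,\;(D/R)^d\}.
\]
\item[(b)] Suppose also that $\min\{N,(c_0D/R)^d\}\ge m^2$, and let $\mathcal A=L^3R^2\Delta/\delta^4$. Algorithm~\ref{alg} makes $O(\mathcal A)$ oracle calls. For each positive integer $M\le(c_0m/2)^d$, every method makes either $\Omega(\mathcal A/\ln(mM))$ exact oracle calls or $\Omega(M\mathcal A/\ln(mM))$ queries.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. When the middle term attains the minimum, $\mathcal Q=L^{d+3}R^{d+2}\Delta/\delta^{d+4}$. This regime occurs, for example, when $d\ge3$, $N\ge m^2$, $\rho=4\delta$, $D=L/\mu$, and $m$ is large. For fixed $N$, the exponent of $1/\delta$ is $d+2$.

\begin{remark}
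The threshold used in \cite{SND,SWMG} is sharp for this class. If $\mu\gamma_0>L$, each attack is strongly concave and needs a number of queries that is independent of $d$. For every $\gamma_0$ with $\mu\gamma_0<L$, Theorem~\ref{thm:lower} forces a factor $(c_0\nu R/\delta)^d$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We extended the oracle-based guarantee of \cite{SWMG} to the full range of the multiplier, and hence to the exact Wasserstein problem. The transport budget controls both the number of attacks and the cost of each attack, and the resulting bounds are nearly optimal. The logarithmic factors, the factor $C^d$, and the exact dependence on $\nu$ as $\mu\gamma_0\uparrow L$ remain open.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The gradient of $\chi(\cdot,\zeta;z)$ is $2L$-Lipschitz, so $h+L\|\cdot\|^2$ is convex on the feasible set. Hence $\Psi_t=\varphi_t+h$ is $30L$-strongly convex. Let $\hat x$ be its minimizer, and put $\Delta_t=\Psi_t(x^t)-\Psi_t(\hat x)$. Then
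\begin{equation}\label{eq:growth}
\Psi_t(x)-\Psi_t(\hat x)\ge15L\|x-\hat x\|^2\quad\text{for all }x.
\end{equation}
Define
\[
\tau=\frac{H^2}{\mu LK}+\frac{\epsilon}{\bar\rho},\qquad\omega=\epsilon+\tau\rho+273L\tau^2.
\]
Our parameters give $L\tau\le2\delta^2/(C_0\bar\rho)$. Since $\bar\rho\ge\rho$ and $\bar\rho\ge\delta$,
\begin{equation}\label{eq:omega}
L\omega\le3\delta^2/C_0+1092\,\delta^2/C_0^2\le4\delta^2/C_0.
\end{equation}

\begin{lemma}\label{lem:stage}
Under \eqref{eq:weak}, conditionally on the history at the start of stage $t$,
\[
\E\,\Psi_t(x^{t+1})\le\Psi_t(x^t)-\tfrac25\Delta_t+\tfrac32\omega.
\]
\end{lemma}

\begin{proof}
For every feasible $y$, optimality of $u_k$ gives
\[
\varphi_t(u_k)-\varphi_t(y)+\langle\xi_{k-1},u_k-y\rangle\le\tfrac{LK}2\big(\|u_{k-1}-y\|^2-\|u_k-y\|^2-\|u_k-u_{k-1}\|^2\big).
\]
Add $\langle\xi_{k-1},u_{k-1}-u_k\rangle\le\frac{LK}2\|u_k-u_{k-1}\|^2+\frac1{2LK}\|\xi_{k-1}\|^2$ and sum over $k$. Then add $\langle\xi_K,u_K-y\rangle\le\frac{LK}2\|u_K-y\|^2+\frac1{2LK}\|\xi_K\|^2$. Since $\xi_0=0$, division by $K$ yields
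\begin{equation}\label{eq:regret}
\frac1K\sum_{k=1}^K\big[\varphi_t(u_k)-\varphi_t(y)+\langle\xi_k,u_k-y\rangle\big]\le\frac L2\|x^t-y\|^2+\frac1K\sum_{k=1}^K\frac{\|\xi_k\|^2}{2LK}.
\end{equation}

We apply this at the feasible point $y=\hat x+(0,\tau)$. Varying the dual comparison point is a familiar way to bound constraint violations \cite{MJY}. Here it absorbs the gradient noise and the oracle error. Write $c_k=c(z_k,\zeta_k)$ and $a=\|\hat x-x^t\|$. Using $2a\tau\le a^2/16+16\tau^2$, we have
\begin{align*}
\langle\xi_k,u_k-y\rangle&=\langle\xi_k,u_k-\hat x\rangle+\tau c_k,\\
\varphi_t(y)&\le\varphi_t(\hat x)+\tau\rho+La^2+272L\tau^2,\\
\tfrac L2\|x^t-y\|^2&\le La^2+L\tau^2.
\end{align*}
By \eqref{eq:self}, $\|\xi_k\|^2/(2LK)\le(\tau-\epsilon/\bar\rho)c_k$. Thus \eqref{eq:regret} becomes
\begin{equation}\label{eq:shift}
\frac1K\sum_{k=1}^K\Big[\varphi_t(u_k)-\varphi_t(\hat x)+\langle\xi_k,u_k-\hat x\rangle+\frac{\epsilon c_k}{\bar\rho}\Big]\le2La^2+\tau\rho+273L\tau^2.
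\end{equation}

Let $\bar\chi(x;z)=\max_\zeta\chi(x,\zeta;z)$. The difference $\psi-\chi$ does not depend on $\zeta$, and $\|\zeta_k-z_k\|^2/R^2\le c_k/\bar\rho$ by \eqref{eq:c}. Smoothness of $\chi$ and \eqref{eq:weak} therefore give
\begin{align*}
\langle\xi_k,u_k-\hat x\rangle&\ge\chi(u_k,\zeta_k;z_k)-\chi(\hat x,\zeta_k;z_k)-L\|u_k-\hat x\|^2\\
&\ge\bar\chi(u_k;z_k)-\bar\chi(\hat x;z_k)-\epsilon-\frac{\epsilon c_k}{\bar\rho}-5L\|u_k-\hat x\|^2-4La^2.
\end{align*}
The last step also uses $\|u_k-x^t\|^2\le2\|u_k-\hat x\|^2+2a^2$.

Substitute this in \eqref{eq:shift} and take expectations, noting that $z_k$ is independent of $u_k$. The quantity $\mathcal E=K^{-1}\sum_k\E[\Psi_t(u_k)-\Psi_t(\hat x)]$ is finite because the $\xi_k$ are bounded. By \eqref{eq:growth}, it satisfies
\[
\mathcal E\le\frac{5L}K\sum_k\E\|u_k-\hat x\|^2+6La^2+\omega\le\tfrac13\mathcal E+\tfrac25\Delta_t+\omega.
\]
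Hence $\mathcal E\le\frac35\Delta_t+\frac32\omega$. Convexity of $\Psi_t$ completes the proof.
\end{proof}

Let $e_t=g_t-\nabla f_0(\theta^t)$. We have $F(x)=\Psi_t(x)+f_0(\theta)-\langle g_t,\theta\rangle-16L\|x-x^t\|^2$. Smoothness of $f_0$ and Young's inequality give
\[
F(x^{t+1})-F(x^t)\le\Psi_t(x^{t+1})-\Psi_t(x^t)-15L\|x^{t+1}-x^t\|^2+\frac{\|e_t\|^2}{2L}.
\]
Put $X=\sum_{t<T}\E\|x^{t+1}-x^t\|^2$ and $Y=\sum_{t<T}\E\|e_t\|^2$. Lemma~\ref{lem:stage} implies
\begin{equation}\label{eq:descent}
\frac25\sum_{t<T}\E\Delta_t+15LX\le\Delta+\frac32T\omega+\frac Y{2L}.
\end{equation}

A fresh estimate has mean squared error at most $v=\delta^2/C_0$. The increment in the other branch is conditionally unbiased. Thus $\E\|e_0\|^2\le v$ and
\[
\E\|e_{t+1}\|^2-v\le(1-1/b)\big(\E\|e_t\|^2-v\big)+(L^2/b)\,\E\|x^{t+1}-x^t\|^2.
\]
Unrolling and summing gives $Y\le Tv+L^2X$.

Finally, $0\in\partial\Psi_t(\hat x)$ implies
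\[
(\nabla f_0(\hat\theta)-g_t,\,0)-32L(\hat x-x^t)\in\partial F(\hat x).
\]
This vector has norm at most $33L\|\hat x-x^t\|+\|e_t\|$. By \eqref{eq:growth},
\[
\cS(x^t)^2\le2179L^2\|\hat x-x^t\|^2+2\|e_t\|^2\le146L\Delta_t+2\|e_t\|^2.
\]
Multiply \eqref{eq:descent} by $365L$ to obtain
\[
\sum_{t<T}\E\,\cS(x^t)^2\le365L\Delta+548LT\omega+185Y-5475L^2X\le365L\Delta+548LT\omega+185Tv.
\]
With \eqref{eq:omega}, this gives $\E\,\cS(x^{\rm out})^2\le(365+2192+185)\delta^2/C_0\le\delta^2$.

Each $\xi_k$ costs two queries. The estimate $g_0$ costs at most $b^2$, and each update costs at most $3b$ in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:net}}\label{app:net}

By Assumption~\ref{as:l}, the linearization in \eqref{eq:model} differs from $\ell(\theta;\zeta)$ by at most
\[
\tfrac L2\big(\|\theta-\theta^t\|+\|\zeta-\zeta'\|\big)^2\le L\|\theta-\theta^t\|^2+L\|\zeta-\zeta'\|^2.
\]
Therefore
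\[
\ell(\theta;\zeta)\le\widehat\ell(\theta;\zeta)\le\ell(\theta;\zeta)+2L\dist(\zeta,\mathcal N)^2+2L\|\theta-\theta^t\|^2.
\]
Let $\eta_0=\sqrt{\epsilon/(2L)}=\delta/(L\sqrt{6000})$. Use the left inequality at a true maximizer and the right one at the returned point. This proves \eqref{eq:weak} whenever
\[
\dist(\zeta,\mathcal N)\le\eta_0\max\{1,\|\zeta-z\|/R\}\quad\text{for all }\zeta\in\cZ.
\]

There are two ways to arrange this. Recall that any subset of a ball of radius $a$ contains an $\eta$-net of itself with at most $(1+2a/\eta)^d$ points.

The first choice is one $\eta_0$-net of $\cZ$, shared by all data. It has at most $(1+155mD/R)^d$ points.

The second choice depends on $z$. Take an $\eta_0$-net of $\cZ\cap\{\|\zeta-z\|\le R\}$. For $1\le j<J$, add a $2^{j-1}\eta_0$-net of $\cZ\cap\{2^{j-1}R<\|\zeta-z\|\le2^jR\}$. The union has at most $J(1+4R/\eta_0)^d\le J(1+310m)^d$ points. At most $\min\{N,K\}$ distinct data are attacked in a stage, and their queries are stored until the stage ends.

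Take the cheaper choice and apply Theorem~\ref{thm:main}. \qed

\subsection{The hard instance}\label{app:instance}

\emph{Scales.} Lemma~\ref{lem:smooth} below fixes two universal constants $C_1,C_2\ge1$. Set
\[
\eta=\frac{360C_1\delta}{\nu},\quad E=\frac{\nu\eta^2}{C_1},\quad T_0=\Big\lfloor\frac{\Delta}{(C_2+4)E}\Big\rfloor,\quad\Lambda=L-\nu,\quad\gamma_*=\frac\Lambda\mu.
\]
Then $\gamma_*\ge\gamma_0$ and $\Lambda\ge\nu$. Also $\mu R^2=2\rho$, since $\delta\le\rho/4$. For small enough $c_0$, the hypotheses imply
\begin{equation}\label{eq:room}
\eta\le\frac R{32},\quad\sqrt n\,\eta\le R,\quad M\le\Big(\frac R{32\eta}\Big)^d,\quad D\ge64R,\quad n+1\le\Big(\frac D{32R}\Big)^d.
\end{equation}
They also imply $T_0\ge1$ and $T_0\ge c_1\nu\Delta/\delta^2$, where $c_1>0$ depends only on $C_1$ and $C_2$.

\emph{Data.} By a volume argument, the ball of radius $D/4$ concentric with $\cZ$ contains \emph{sites} $z_0,\dots,z_n$ at mutual distances at least $8R$. Put $\lfloor N/(2n)\rfloor$ data at each of $z_1,\dots,z_n$, and put the rest at $z_0$. The sites $z_1,\dots,z_n$ then have total mass $\varpi\in[1/4,1/2]$. For $i\ge1$, let $\cZ_i$ be the closed ball of radius $R/2$ about $z_i$. Let $\cZ_0$ be the closure of the rest of $\cZ$. Define
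\[
U(\zeta)=\Lambda R^2\,U_0\Big(\min_{0\le i\le n}\frac{\|\zeta-z_i\|}{R}\Big),\qquad
U_0(t)=\begin{cases}t^2/2,&0\le t\le2,\\4-(4-t)^2/2,&2\le t\le4,\\4,&t\ge4.\end{cases}
\]
The gradient of $U$ is $\Lambda$-Lipschitz. For every $i$ we have $U(\zeta)\le\frac\Lambda2\|\zeta-z_i\|^2$, with equality when $\|\zeta-z_i\|\le2R$.

\emph{Bumps.} Fix a smooth radial function $B$ with values in $[0,1]$, equal to $1$ for $\|u\|\le1/2$ and to $0$ for $\|u\|\ge1$. Its profile does not depend on $d$, so its gradient and Hessian have universally bounded norms. Fix a unit vector $e\in\mathbb R^d$. For $i\ge1$ put
\[
o_i(\zeta)=B\big(4(\zeta-z_i)/R-e\big)-B\big(4(\zeta-z_i)/R+e\big).
\]
This function is supported in $\cZ_i$ and takes values in $[-1,1]$. It equals $\pm1$ on the ball of radius $R/8$ about $z_i\pm Re/4$.

By \eqref{eq:room}, there are points $v_1,\dots,v_M$ within $R/16$ of $Re/4$, at mutual distances at least $2\eta$. The open balls of radius $\eta$ about $z_i\pm v_\kappa$ form the $\kappa$th \emph{pair of cells} at site $i$. For $j\le T_0$ and $1\le i\le n$, draw independent uniform $s_{j,i}\in\{\pm1\}$ and $\kappa_{j,i}\in\{1,\dots,M\}$. Set
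\[
B_{j,i}(\zeta)=B\big((\zeta-z_i+s_{j,i}v_{\kappa_{j,i}})/\eta\big).
\]
This bump and its gradient vanish outside one cell, which we call \emph{occupied}. On that cell, $o_i=-s_{j,i}$.

\emph{Parameters.} Let $d'$ be a large integer, chosen in Appendix~\ref{app:lower}. The set $\Theta$ consists of the vectors
\[
\theta=\eta\,(p_1,\dots,p_{T_0},q),\qquad p_j\in\mathbb R^{d'},\quad\|p_j\|\le1,\quad q\in[-n^{-1/2},n^{-1/2}]^n.
\]
Draw independent uniform \emph{keys} $y_j\in\{\pm1/\sqrt{d'}\}^{d'}$, and put
\[
a_j=\langle y_j,p_j\rangle,\qquad\beta_j=n^{-1/2}\sum_{i=1}^ns_{j,i}q_i.
\]
Both lie in $[-1,1]$. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
\[
\Gamma_+(a)=\Gamma(10a-8),\qquad\Gamma_-(a)=1-\Gamma(10a-6),\qquad G(a)=\int_0^a\Gamma(10t-5)\,dt.
\]
Thus $G=G'=0$ for $a\le1/2$, and $G'=1$ for $a\ge0.6$. Define
\[
P_j=\prod_{l<j}\Gamma_+(a_l),\qquad W_j=P_j\,\Gamma_-(a_j)\Big[3-\Gamma_+(\beta_j)\frac{1+a_j}{2}\Big],
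\]
\[
V(\theta,\zeta)=\sum_{i=1}^n\Big[\sqrt n\,q_i\,o_i(\zeta)+\sum_{j=1}^{T_0}W_j\,B_{j,i}(\zeta)\Big].
\]
The loss is
\begin{equation}\label{eq:loss}
\ell(\theta;\zeta)=U(\zeta)+E\Big[1+V(\theta,\zeta)+\varpi C_2\sum_{j=1}^{T_0}\big(1-G(a_j)\big)\Big],
\end{equation}
and the initial point is $x^0=(0,\gamma_*)$.

\begin{lemma}\label{lem:smooth}
We have $-1\le V\le4$. There are universal $C_1,C_2\ge1$ such that $|\partial V/\partial a_j|\le C_2-1$ for all $j$, and \eqref{eq:loss} satisfies Assumption~\ref{as:l} with $\sigma=0$.
\end{lemma}

\begin{proof}
The support of $W_j$ lies in $\{a_j\le0.7\}$. For $l>j$, the support of $W_l$ lies in $\{a_j\ge0.8\}$. Hence, near any point, at most one index $j$ and one site $i$ contribute to $V$. Since $0\le W_j\le3$, we get $-1\le V\le4$, and so $\ell\ge0$.

Write $P_j\Gamma_-(a_j)=\prod_lw_l(a_l)$. Each factor has values in $[0,1]$ and satisfies $|w_l''|\le C'$ on $\mathbb R$, for a universal $C'$. Since $1-w_l\ge0$, we have $(w_l')^2\le2C'(1-w_l)$. Moreover,
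\[
\sum_l(1-w_l)\prod_{k\ne l}w_k\le1,\qquad\sum_{l<l'}(1-w_l)(1-w_{l'})\prod_{k\ne l,l'}w_k\le1,
\]
because these are the probabilities of exactly one and exactly two failures in independent trials. Hence the gradient of the product has squared norm at most $2C'$. The off-diagonal part of its Hessian has squared Frobenius norm at most $8C'^2$, and the diagonal entries are at most $C'$ in absolute value.

The $a_l$ are orthonormal linear forms in $p$, and $\beta_j$ is a linear form of norm one in $q$. So $W_j$ has universally bounded gradient and Hessian in $(p,q)$. This determines $C_2$.

Now use the variables $(p,q,\zeta/\eta)$. The Hessians of $W_jB_{j,i}$ and of $\sum_jG(a_j)$ are universally bounded. The Hessian of $\sqrt n\,q_io_i$ has norm $O(\sqrt n\,\eta/R+\eta^2/R^2)$, which is bounded by \eqref{eq:room}. So the bracket in \eqref{eq:loss} has Hessian norm at most a universal $C_1\ge1$. In the original variables, $\nabla\ell$ is Lipschitz with constant $\Lambda+C_1E/\eta^2=L$.

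Finally, $V(\cdot,z_i)=0$ at every site. All clean gradients therefore coincide.
\end{proof}

\begin{lemma}\label{lem:slope}
We have $F(x^0)-\inf F\le\Delta$. If $\cS(x)\le2\delta$, then $a_{T_0}>1/2$ at $x$.
\end{lemma}

\begin{proof}
\emph{Step 1: the attacks at $\gamma_*$.} Up to terms independent of $\zeta$, the objective of the attack on $z_i$ is
\[
U(\zeta)-\tfrac\Lambda2\|\zeta-z_i\|^2+EV(\theta,\zeta).
\]
It is nonpositive on $\cZ_0$. On $\cZ_{i'}$ with $i'\notin\{0,i\}$, it is at most $\Lambda R^2/8-\Lambda(7.5R)^2/2+4E$. This is negative because $E\le\Lambda R^2$.

For $i\ge1$, the objective equals $EV$ on $\cZ_i$ and vanishes at $z_i$. So it has a maximizer in $\cZ_i$, whose transport cost is at most $\mu R^2/8=\rho/4$. For $i=0$, every point within $2R$ of $z_0$ is a maximizer, and the costs of these points range from $0$ to $4\rho$. In particular,
\[
F(\theta,\gamma_*)=\text{const}+E\varpi\,\Phi(p,q),\qquad\Phi=\frac1n\sum_{i=1}^n\max_{\cZ_i}V-C_2\sum_jG(a_j).
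\]

\emph{Step 2: the multiplier.} Use the maximizers from Step 1 as feasible attacks at another value $\gamma$. At $z_0$, which has mass at least $1/2$, choose cost $0$ if $\gamma>\gamma_*$ and cost $4\rho$ if $\gamma<\gamma_*$. This gives
\[
f(\theta,\gamma)\ge f(\theta,\gamma_*)+\tfrac34\rho\,|\gamma-\gamma_*|.
\]
The initial gap is therefore at most $E(4+C_2T_0)\le\Delta$. Since $f$ is convex in $\gamma$, every subgradient of $F$ at a point with $\gamma\ne\gamma_*$ has norm at least $3\rho/4\ge3\delta$.

\emph{Step 3: a descent direction.} Suppose that some $a_j\le0.9$. We find a feasible direction of norm at most $3$ along which $\Phi$ decreases at rate at least $0.1$.

If some $a_j\in[0.6,0.9]$, move $p_j$ in the direction $y_j-p_j$. Then $a_j$ increases at rate $1-a_j\ge0.1$. The claim follows from $G'=1$ and $|\partial V/\partial a_j|\le C_2-1$.

Otherwise, let $j$ be the first index with $a_j<0.6$. All earlier $a_l$ exceed $0.9$. Near the point, $P_j\Gamma_-(a_j)=1$, so $W_j\ge2$ and all other $W_l$ vanish. On the occupied cell at site $i$, the maximum of $V$ is $W_j-\sqrt n\,s_{j,i}q_i\ge1$. Elsewhere in $\cZ_i$ we have $V\le1$. Thus, locally,
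\[
\Phi=3-\Gamma_+(\beta_j)\frac{1+a_j}2-\beta_j-C_2\sum_lG(a_l).
\]
Move $(p_j,q)$ in the direction $(y_j-p_j,\;s_j/\sqrt n-q)$, where $s_j=(s_{j,i})_i$. This direction has norm at most $2\sqrt2$. Since $\Gamma_+$ and $G$ are nondecreasing, the rate of decrease is at least
\[
(1-\beta_j)+\Gamma_+(\beta_j)(1-a_j)/2.
\]
This is at least $0.1$ if $\beta_j\le0.9$, and at least $0.2$ otherwise.

\emph{Step 4: conclusion.} By Step 3, at a point with $\gamma=\gamma_*$ and $a_{T_0}\le0.9$, every Fr\'echet subgradient of $F$ has norm at least $E\varpi/(30\eta)\ge3\delta$. If $\cS(x)\le2\delta$, then some point within $3\delta/L$ of $x$ has a subgradient of norm less than $3\delta$. That point has $\gamma=\gamma_*$ and $a_{T_0}>0.9$. Hence, at $x$, we have $a_{T_0}>0.9-3\delta/(L\eta)>1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to consider a deterministic algorithm on the random instance. Averaging over the seed of a randomized algorithm then yields one fixed hard instance. The exact oracle returns the lexicographically smallest maximizer. A \emph{request} is a query or a call. We may assume that the output is feasible, since projection onto the feasible set does not increase $\cS$. We append the output to the run as a last query, made at $\zeta=z_0$.

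If $n<256\ln(2nM)$, build the instance with $n=1$, keeping the original budgets $\Upsilon$ and $M\Upsilon$. We may thus assume that
\begin{equation}\label{eq:dich}
n=1\qquad\text{or}\qquad n\ge256\ln(2nM).
\end{equation}
Put
\[
Q_0=\frac{nM}{128},\qquad A_0=\frac{n}{64\ln(n+1)}.
\]
For small enough $c_0$, whether or not $n$ was replaced, the algorithm makes at most $T_0Q_0/4$ queries and at most $T_0A_0/4$ calls. Let $Q$ bound the total number of requests, including the output.

\emph{Truncated runs.} We use three terms.
\begin{itemize}
\item The \emph{level} of a request is the largest $l$ with $a_l>1/2$, or $0$ if there is none.
\item A request is \emph{$j$-active} if $j=1$ or $a_{j-1}>1/2$.
\item A request \emph{opens stage $j$} if it is $j$-active, has $\beta_j>1/2$, and is either a call or a query in a cell occupied by some $B_{j,i}$.
\end{itemize}
Define $\ell^{(j)}$ from \eqref{eq:loss} by replacing $W_j$ with $3P_j$, each $W_l$ for $l>j$ with $0$, and each $G(a_l)$ for $l\ge j$ with $0$. Let $\mathcal R_j$ be the run of the algorithm on $\ell^{(j)}$, with the same budgets enforced.

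At a request of level less than $j$, the difference $\ell-\ell^{(j)}$ has the same value and gradient as
\[
-E\,P_j\,\Gamma_+(\beta_j)\,\frac{1+a_j}2\sum_iB_{j,i}(\zeta),
\]
for every $\zeta$. Consequently:
\begin{equation}\label{eq:agree}
\text{a request of level less than $j$ that does not open stage $j$ has the same answer under $\ell$ and $\ell^{(j)}$.}
\end{equation}

The run $\mathcal R_j$ is independent of the keys $y_l$ with $l\ge j$. By Hoeffding's inequality, each of its requests has $a_l>1/2$ with probability at most $e^{-d'/8}$, for each such $l$. Choose $d'$ so that $T_0^2Qe^{-d'/8}\le1/4$. Then the following event has probability at least $3/4$:
\begin{equation}\label{eq:noguess}
\text{for every $j$, all requests of $\mathcal R_j$ have level less than $j$.}
\end{equation}

Call stage $j$ \emph{cheap} if some request of $\mathcal R_j$ opens it at a time when at most $Q_0$ $j$-active queries and at most $A_0$ $j$-active calls have been made, counting that request.

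\begin{lemma}\label{lem:cheap}
Each stage is cheap with probability at most $1/8$.
\end{lemma}

\begin{proof}
Condition on everything except the locations $(s_{j,i},\kappa_{j,i})$, $1\le i\le n$. In $\mathcal R_j$, a request that is not $j$-active has $P_j=0$ in a neighborhood, so its answer does not depend on these locations. Neither does the answer to a query outside the cells.

Call a $j$-active query in the $\kappa$th pair of cells at site $i$ a \emph{test} of that site. Call it a \emph{hit} if $\kappa=\kappa_{j,i}$. The answer to a test is determined by whether it is a hit and, if it is, by $s_{j,i}$.

Suppose $n=1$. Then $A_0<1$, so a cheap stage requires a hit among the first $\lfloor Q_0\rfloor$ tests, before any $j$-active call. This has probability at most $Q_0/M=1/128$.

Now suppose the second alternative in \eqref{eq:dich} holds. For small $\gamma$, a call may compare the bumps at all sites. We handle this by guessing where each answer lies. Fix a list $(i_1,\dots,i_{\lfloor A_0\rfloor})$ with entries in $\{0,\dots,n\}$. Modify $\mathcal R_j$ by answering its $k$th $j$-active call with the lexicographically smallest maximizer over $\cZ_{i_k}$. Stop the run just before it exceeds $Q_0$ $j$-active queries or $A_0$ $j$-active calls. For every value of the locations, some list reproduces $\mathcal R_j$ up to that time. There are at most $(n+1)^{A_0}=e^{n/64}$ lists.

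In the modified run, the answer to the $k$th such call depends only on the location at site $i_k$, and on no location if $i_k=0$. Declare a site \emph{exposed}, and disclose its location, as soon as it is used by such a call, is hit, or has been tested at least $M/2$ times. Conditionally on all test outcomes and disclosures so far, the locations at unexposed sites are independent. Each has a uniform sign and an independent uniform index among its untested pairs.

A test at an unexposed site is therefore a hit with conditional probability at most $2/M$. Let $k_0=\lceil n/8\rceil$. The probability of at least $k_0$ such hits is at most
\[
\binom{\lfloor Q_0\rfloor}{k_0}\Big(\frac2M\Big)^{k_0}\le\Big(\frac{2\exp(1)\,Q_0}{Mk_0}\Big)^{k_0}\le\Big(\frac{\exp(1)}{8}\Big)^{k_0}\le e^{-n/8}.
\]
With fewer hits, at most $n/8+2Q_0/M+A_0\le n/4$ sites are ever exposed.

Consider a request made while at most $n/4$ sites are exposed. It can have $\beta_j>1/2$ only if the sum of $s_{j,i}\sqrt n\,q_i$ over the unexposed sites exceeds $n/4$. Since $|\sqrt n\,q_i|\le1$, Hoeffding's inequality bounds the conditional probability of this by $e^{-n/32}$.

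There are at most $Q_0+A_0\le nM$ $j$-active requests. A union bound over these requests and over the lists shows that the stage is cheap with probability at most
\[
e^{n/64}\big(e^{-n/8}+nMe^{-n/32}\big)\le2nMe^{-n/64}\le(2nM)^{-3}\le1/8.\qedhere
\]
\end{proof}

By Markov's inequality, fewer than $T_0/2$ stages are cheap with probability at least $3/4$. So, with probability at least $1/2$, this event and \eqref{eq:noguess} both hold. Assume that they do, and suppose that the output has level $T_0$.

Let $t_j$ be the first request of the true run that has level at least $j$ or opens stage $j$. It exists for every $j\le T_0$. By \eqref{eq:agree}, the requests of the true run coincide with those of $\mathcal R_j$ up to and including $t_j$. By \eqref{eq:noguess}, they all have level less than $j$. Hence request $t_j$ opens stage $j$, and it precedes the output.

For $j\ge2$, a $j$-active request has level at least $j-1$, so it comes after $t_{j-1}$. With $t_0=0$, the $j$-active requests made by time $t_j$ thus lie in $(t_{j-1},t_j]$. These intervals are disjoint. If stage $j$ is not cheap, its interval contains more than $Q_0$ queries or more than $A_0$ calls. More than $T_0/2$ stages are not cheap. The algorithm has therefore made more than $T_0Q_0/4$ queries or more than $T_0A_0/4$ calls, which is a contradiction.

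The output thus has $a_{T_0}\le1/2$, and Lemma~\ref{lem:slope} gives $\cS(x^{\rm out})>2\delta$.

For the last assertion of the theorem, let the oracle return the lexicographically smallest maximizer of
\[
U(\zeta)+E\sqrt n\sum_iq_io_i(\zeta)-\gamma c(z,\zeta).
\]
The omitted bumps contribute between $0$ and $3E$. This oracle is therefore $3E$-accurate, and $3E\le\delta^2/(c_0\nu)$ for small $c_0$. Its answers involve no hidden variable, so the algorithm could compute them itself. The bound just proved then applies with zero calls. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

\emph{Upper bounds.} Here $H^2\le2L^2$, so $K=O(m^2)$ and $TK=O(\mathcal A)$. Also $D/R\le L/(\mu R)=LR/(2\rho)\le m$. Taking $\sigma=LD$ gives
\[
b^2=O\big(\min\{N,(mD/R)^2\}\big)=O\big(m^2\min\{N,m^2,(D/R)^2\}\big).
\]
Since $d\ge2$, the last three terms of \eqref{eq:queries} are $O(\mathcal Q)$. The first term is at most $C^d\mathcal Q\ln(D/R)$.

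\emph{Lower bounds.} A method with $\E\,\cS(x^{\rm out})^2\le\delta^2$ has $\cS(x^{\rm out})\le2\delta$ with probability at least $3/4$. Stop it when it is about to exceed ten times its worst-case expected number of queries or of calls. By Markov's inequality, it still succeeds with probability at least $3/4-1/5>1/2$. So the stopped method must exceed one of the two budgets in Theorem~\ref{thm:lower}.

Apply that theorem with $\nu=L/2$ and the largest admissible $n$. For (a), take $M=\lfloor(c_0m/2)^d\rfloor$. Then $\ln(2nM)\le(d+3)\ln m$, and the factor $d+3$ is absorbed into $C^d$. For (b), the extra hypothesis gives $n=\Theta(m^2)$, and hence $\Upsilon=\Theta(\mathcal A/\ln(mM))$. \qed

\end{document}
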